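# Non-asymptotic Bounds of Learning-based MPC for Non-expansive Linear Systems With Any Horizon, Any Input Bound and Sparse Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns certainty-equivalence model predictive control (MPC) of an unknown stabilizable linear system with hard input constraints. The noise is i.i.d., zero-mean, nondegenerate and sub-Gaussian, and may be unbounded. For $\|A\|\le1$, Lei, Siriya, Nešić and Pu obtained a high-probability stability bound by switching to a deadbeat law at large states, exciting the input at every step, and restricting the horizon, weights and input bound. We give a scheme that needs none of these. If the state cost is a smooth, convex, superlinear function of $|x|$, MPC on the least-squares model with sparse probing achieves
$$|x_t|\le (C|x_0|-ct)_+ + C\ln(e/\delta)$$
with probability at least $1-\delta$ at each $t\ge0$, for every horizon, positive definite input weight and input bound. For Gaussian noise and an eigenvalue on the unit circle, no controller improves the order of either term. The bound extends to power-bounded $A$ and any positive definite quadratic cost when the horizon is long enough. Probing occurs at $O(t^\alpha)$ of the first $t$ steps, for any chosen $\alpha\in(0,1)$. If the noise has full support, $A$ is invertible and $B$ has full column rank, probing stops almost surely and the estimation error is still $O(\sqrt{\ln t/t})$.

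## I. INTRODUCTION

Model predictive control (MPC) enforces input constraints by optimizing over a model of the plant at every step [2]. When that model is learned during operation, the controller must keep the state under control while its predictions are still wrong. Robust adaptive schemes do this by planning against a set of plausible parameters [3]–[6]. They work with bounded disturbances, under which the state can be confined to a compact set.

With unbounded noise and bounded inputs, no such set exists. For known marginally stable plants, saturated feedback gives mean-square boundedness [7], [8]. Predictive controllers inherit this property when a drift constraint is added to the optimization [9], [10], and a specially constructed nonquadratic terminal cost gives global deterministic guarantees [11].

For unknown plants, Siriya et al. combined least squares, a saturated deadbeat law and permanent excitation. They proved mean-square boundedness for scalar Gaussian systems under any input bound [12]. In higher dimensions they obtained a bound logarithmic in $1/\delta$, assuming an excitation condition and an input bound that dominates the noise [13]. A nonlinear framework is given in [14].

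The closest work is that of Lei, Siriya, Nešić and Pu [1], who brought MPC into this setting. Their main theorem bounds the state with high probability after a transient, for reachable plants with $\|A\|\le1$. It has three limitations. First, MPC acts only in a bounded region, outside which a deadbeat law takes over. Second, it needs an exponential stage cost and an inequality that excludes short horizons and small input bounds. Third, excitation is injected forever, so the loop never becomes the one that MPC would produce with the true model.

Finite-time identification bounds [15], [16] show how much excitation is needed for a given accuracy. Under a fixed linear feedback the regressors are degenerate, and exploration has an unavoidable cost in general [17], with exceptions under additional structure [18]. We use two older ideas to limit this cost. One is to probe only when the collected information is insufficient, as in the self-tuning regulators of Lai and Wei [19]. The other is that nonlinear feedback can restore closed-loop identifiability [20], an effect also observed in scalar learning problems with safety constraints [21].

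Our contributions are as follows.

**(1)** We show that certainty-equivalence MPC needs no backup controller. For $\|A\|\le1$ and a radial state cost, including the quadratic cost and the cost of [1], the stability bound holds for every horizon, input weight and input bound (Theorem 1). Reachability is weakened to stabilizability. The proof uses the optimality condition of the first input and does not use the value function.

**(2)** The bound holds from time zero and is explicit in $t$, $\delta$ and $x_0$, up to constants. Its order is optimal for Gaussian noise and a unit-circle eigenvalue (Proposition 1). It extends to power-bounded $A$ with quadratic costs and long horizons. For that larger class, short horizons can fail even with an exact model (Section V).

**(3)** Probing is sparse. If the noise has full support and the true-model MPC law uses every input direction, it stops in finite time, while the estimator keeps the rate that [1] obtains with permanent excitation (Theorem 2). If in addition the cost is quadratic and the noise is Gaussian, the law of the state converges to the stationary law of true-model MPC (Corollary 1).

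*Notation:* $|x|$ is the Euclidean norm, $|x|_M=(x^\top Mx)^{1/2}$ for $M\succeq0$, and $\|M\|$ is the spectral norm. We write $(r)_+=\max\{r,0\}$, $\#$ for cardinality and $d_{\rm TV}$ for total variation distance. The letters $C,c$ denote positive constants that may change between occurrences. All constants may depend on the plant, the noise law and the design parameters, but never on $x_0$, $\delta$ or $t$.

## II. PROBLEM SETUP

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t\ge0, \tag{1}$$
with state $x_t\in\mathbb R^n$ and deterministic $x_0$. The input must lie in $\mathbb U=\{u\in\mathbb R^m:\|u\|_\infty\le u_{\max}\}$, where $u_{\max}>0$. The parameter $\theta^*=[A\ B]$ is unknown.

**Assumption 1** (Disturbance). The $w_t$ are i.i.d. with mean zero and covariance $\Sigma_W\succ0$. For some $\sigma_W>0$, $\mathbb Ee^{\zeta^\top w_t}\le e^{\sigma_W^2|\zeta|^2/2}$ for all $\zeta\in\mathbb R^n$.

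**Assumption 2** (System matrices). The pair $(A,B)$ is stabilizable and $\sup_{k\ge0}\|A^k\|<\infty$.

**Remark 1.** Both assumptions follow from those of [1]. The controller uses no bound on the noise, no reachability index and no bound on the reachability matrix.

**Control objective:** We seek to bound the state with high probability, from every initial condition, using MPC on the estimated model throughout the state space. The parameter should be identified with few perturbations of the MPC input.

## III. LEARNING-BASED MPC WITH TRIGGERED PROBING AND THEORETICAL GUARANTEES

This section describes the estimator, the controller and the results. Proofs are in Section IV and the Appendix.

### A. Regularized Least Squares

Let $z_s=(x_s,u_s)\in\mathbb R^{n+m}$ and fix $\psi>0$. The regularized least-squares estimate is
$$\hat\theta_t=\Big(\sum_{s<t}x_{s+1}z_s^\top\Big)V_t^{-1},\qquad V_t=\psi I+\sum_{s<t}z_sz_s^\top. \tag{2}$$
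We write $\tilde\theta_t=\hat\theta_t-\theta^*$ and $\lambda_t=\lambda_{\min}(V_t)$. The sequence $\lambda_t$ is nondecreasing.

### B. MPC Law With Triggered Probing

Choose a horizon $N\ge1$ and weights $Q\succ0$, $R\succ0$. The state cost is $\ell(x)=\phi(|x|_Q)$. Here $\phi:[0,\infty)\to[0,\infty)$ is convex and continuously differentiable, $\phi(0)=\phi'(0)=0$, and $\phi'(r)\to\infty$ as $r\to\infty$. Thus $\ell$ is convex and continuously differentiable. Examples are $\phi(r)=r^2$ and the positive multiples of $(e^r-1)^2$ used in [1].

**MPC problem** for a state $x$ and a model $\hat\theta=[\hat A\ \hat B]$:
$$\begin{aligned}\min_{\hat u_0,\dots,\hat u_{N-1}\in\mathbb U}\ &\sum_{k=0}^{N-1}\big(\hat u_k^\top R\hat u_k+\ell(\hat x_{k+1})\big)\\ \text{s.t.}\ \ &\hat x_0=x,\quad \hat x_{k+1}=\hat A\hat x_k+\hat B\hat u_k.\end{aligned} \tag{3}$$
This problem is always feasible and strongly convex. Let $\pi(x,\hat\theta)$ be the first input of its minimizer, and let $\pi^*(x)=\pi(x,\theta^*)$. By Berge's maximum theorem, $\pi$ is jointly continuous.

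**Assumption 3** (Cost and horizon). At least one of the following holds.

- **(a)** $A^\top QA\preceq Q$, with $N\ge1$ and $\phi$ arbitrary as above.
- **(b)** $\phi(r)=r^2$ and $N\ge N_0$, where $N_0$ is given in (20) and depends only on $(A,B,Q)$.

If $\|A\|\le1$ and $Q$ is a multiple of the identity, which is the setting of [1], then (a) holds automatically.

Fix $\alpha\in(0,1)$. Let $v_t$ be i.i.d. uniform on $\mathbb U$ and independent of the noise. Set
$$b_t=\mathbf 1\{\lambda_t<|x_t|+t^\alpha\}, \tag{4}$$
$$u_t=\big(1-\tfrac{b_t}2\big)\pi(x_t,\hat\theta_t)+\tfrac{b_t}2v_t. \tag{5}$$
By convexity, $u_t\in\mathbb U$. We call $t$ a *probing time* if $b_t=1$, and we write $n_t=\sum_{s<t}b_s$.

**Algorithm 1** (Learning-based MPC with triggered probing). Select $N,Q,R,\phi,\psi,\alpha$. For $t=0,1,\dots$:

1. Measure $x_t$ and compute $\hat\theta_t$ and $\lambda_t$ from (2).
2. Solve (3) with $(x,\hat\theta)=(x_t,\hat\theta_t)$.
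3. Evaluate (4) and apply (5).

**Remark 2** (The trigger). The term $t^\alpha$ ensures consistency. The term $|x_t|$ forces fast learning when the state is large, which yields the logarithmic dependence on $1/\delta$. Some probing is needed with estimator (2). If $b_t\equiv0$, induction gives $\hat B_t=0$ and $u_t=0$ for all $t$.

### C. Theoretical Results

For $\delta\in(0,1)$ define
$$\Lambda=\ln(e/\delta),\qquad L_t=\Lambda+\ln(1+|x_0|)+\ln(1+t). \tag{6}$$

**Theorem 1.** Let Assumptions 1–3 hold, and apply Algorithm 1 with any $u_{\max}>0$, $R\succ0$, $\psi>0$ and $\alpha\in(0,1)$. There are $C,c>0$ such that the following hold for all $x_0$ and $\delta\in(0,1)$.

(i) For every $t\ge0$,
$$\mathbb P\big(|x_t|\le(C|x_0|-ct)_++C\ln(e/\delta)\big)\ge1-\delta. \tag{7}$$

(ii) With probability at least $1-\delta$, simultaneously for all $t\ge0$,
$$|x_t|\le(C|x_0|-ct)_++C\ln\big(e(t+1)/\delta\big), \tag{8}$$
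$$n_t\le C(|x_0|+t^\alpha+L_t), \tag{9}$$
$$\|\tilde\theta_t\|^2\le CL_t/t^\alpha\quad\text{if }t\ge CL_0. \tag{10}$$

**Remark 3** (Comparison with [1]). Bound (7) is the conclusion of [1, Theorem 1], now for Algorithm 1, with no waiting time. It also gives $\sup_t\mathbb Ee^{c'|x_t|}<\infty$ for some $c'>0$, so all moments of the state are bounded.

The hypothesis of [1, Theorem 1] can be written as
$$(g-1)^2+\frac{g^3}{N-1}<\frac{q_3^{\min}}{q_3^{\max}},$$
where $g$ is the constant called $\gamma$ there. The definitions in [1] give $q_3^{\min}/q_3^{\max}\le1/(8g^2)$ and $g\ge(1-e^{-2\sigma_{\min}(\mathcal R_*)u_{\max}})^{-1}$, with $\mathcal R_*$ the reachability matrix. That hypothesis therefore forces $N\ge10$ and $\sigma_{\min}(\mathcal R_*)u_{\max}>3/4$. For the same plants, Theorem 1 allows $N=1$ and every $u_{\max}>0$.

The next result shows that the input constraint can replace probing.

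**Theorem 2.** In the setting of Theorem 1, suppose that the support of $w_t$ is $\mathbb R^n$ and that the values of $\pi^*$ span $\mathbb R^m$. There is $C>0$ such that, for all $x_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$b_t=0\quad\text{and}\quad\|\tilde\theta_t\|^2\le CL_t/t\qquad\text{for all }t\ge C(|x_0|+\Lambda^{1/\alpha}). \tag{11}$$
In particular, there are almost surely finitely many probing times.

**Lemma 1.** If $A$ is invertible and $B$ has full column rank, then $\pi^*$ maps $\mathbb R^n$ onto $\mathbb U$. Its values then span $\mathbb R^m$.

**Remark 4.** If $\zeta^\top\pi^*\equiv0$ for some $\zeta\ne0$, then $B$ and $B+g\zeta^\top$ produce the same trajectories under $\pi^*$, for any $g\in\mathbb R^n$. The spanning condition is thus necessary for the true-model loop to identify $B$.

**Corollary 1.** In the setting of Theorem 2, let $\phi(r)=r^2$ and let $w_t$ be Gaussian. The loop $x^+=Ax+B\pi^*(x)+w$ has a unique invariant distribution $\mu^*$, and the state under Algorithm 1 satisfies
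$$d_{\rm TV}\big(\mathrm{Law}(x_t),\mu^*\big)\le C\frac{(\ln t)^{5/2}}{\sqrt t}\qquad\text{for }t\ge C(1+|x_0|). \tag{12}$$

Finally, the orders in (7) cannot be improved, even if $\theta^*$ is known.

**Proposition 1.** Let Assumptions 1 and 2 hold with Gaussian noise, and let $A$ have an eigenvalue of modulus one. There are $C,c>0$ such that every causal controller with values in $\mathbb U$ satisfies
$$\mathbb P(|x_t|\ge ck)\ge e^{-Ck}\qquad\text{for all }x_0\text{ and all integers }1\le k\le t.$$
Moreover, $\mathbb P(|x_t|\ge c|x_0|-Ct)\ge1/2$ whenever $x_0$ lies in the spectral subspace of the eigenvalues of modulus one.

## IV. PROOF OF MAIN RESULTS

Section IV-A relates the estimation error to the number of probing times. Section IV-B constructs a Lyapunov function and proves Theorem 1. Section IV-C proves Theorem 2.

Let $\mathcal F_t=\sigma(w_s,v_s:s<t)$. The variables $x_t,\hat\theta_t,b_t$ are $\mathcal F_t$-measurable, and $(v_t,w_t)$ is independent of $\mathcal F_t$. It suffices to prove each bound with failure probability a fixed multiple of $\delta$, since rescaling $\delta$ only changes constants.

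We use the following consequence of $L_t=L_0+\ln(1+t)$ and $L_0\ge1$. For each $M>0$ and $a\in(0,1]$ there is $M'$ such that
$$t\ge M'L_0^{1/a}\ \Longrightarrow\ t^a\ge ML_t. \tag{13}$$

### A. Estimation Error Bound

**Lemma 2.** Let $I_s,J_s\in\{0,1\}$ be measurable with respect to $\mathcal F_s$ and $\mathcal F_{s+1}$, respectively. Suppose that $\mathbb E[J_s\mid\mathcal F_s]\ge pI_s$ for some $p>0$. Then for every $t$ and $r>0$, with probability at least $1-e^{-r}$,
$$\sum_{s<t}J_s\ge\frac p2\sum_{s<t}I_s-r.$$

*Proof.* We have $\mathbb E[e^{-J_s}\mid\mathcal F_s]\le1-(1-e^{-1})pI_s\le e^{-pI_s/2}$. Hence $\exp\sum_{s<t}(pI_s/2-J_s)$ has expectation at most one, and Markov's inequality applies. ∎

**Proposition 2.** Under Assumptions 1 and 2 and Algorithm 1, there is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t$,
$$\lambda_t\|\tilde\theta_t\|^2\le CL_t, \tag{14}$$
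$$n_t\le C(\lambda_t+L_t), \tag{15}$$
$$\lambda_t\ge ct^\alpha\quad\text{if }t\ge CL_0. \tag{16}$$

*Proof.* **Step 1: size of the regressors.** By Assumption 1 and a union bound, with probability at least $1-\delta/3$ we have $|w_s|\le CL_s$ for all $s$. The inputs and the powers of $A$ are bounded, so on this event
$$\max_{s\le t}|z_s|\le M_t:=C(1+|x_0|)(1+t)L_t.$$
The number $M_t$ is deterministic, and $\ln(1+M_t)\le CL_t$.

**Step 2: proof of (14).** We use [15, Theorem 1]. It states that if $z_s$ is $\mathcal G_s$-measurable, and the scalar $\eta_s$ is $\mathcal G_{s+1}$-measurable and $\sigma_W^2$-sub-Gaussian given $\mathcal G_s$, then with probability at least $1-\delta'$,
$$\Big|\sum_{s<t}\eta_sz_s\Big|^2_{V_t^{-1}}\le2\sigma_W^2\ln\frac{\det(V_t/\psi)^{1/2}}{\delta'}\qquad\text{for all }t.$$
Apply this to each coordinate of $w_s$, with $\mathcal G_s=\sigma(\mathcal F_s,v_s)$ and $\delta'=\delta/(3n)$. By (2),
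$$\tilde\theta_tV_t^{1/2}=\Big(\sum_{s<t}w_sz_s^\top-\psi\theta^*\Big)V_t^{-1/2}.$$
On the event of Step 1, $\det V_t\le(\psi+tM_t^2)^{n+m}$. Therefore $\|\tilde\theta_tV_t^{1/2}\|^2\le CL_t$, which implies (14).

**Step 3: proof of (15).** We adapt the small-ball and covering method of [16]. Two cases are needed because the decision to probe depends on the current state.

Let $\xi$ be the projection of $w_0$ or $v_0$ on a unit vector. It has mean zero, variance bounded below and fourth moment bounded above, uniformly in the unit vector. For $k\in\mathbb R$, the variable $Y=(k+\xi)^2$ satisfies
$$\mathbb EY=k^2+\mathbb E\xi^2,\qquad \mathbb EY^2\le8(k^4+\mathbb E\xi^4)\le C(\mathbb EY)^2.$$
The Paley–Zygmund inequality gives $\nu,p>0$ with $\mathbb P(|k+\xi|\ge\nu)\ge p$ for all such $k$ and $\xi$.

Put $\epsilon=\min\{1/2,\ \nu/(4\sqrt m\,u_{\max})\}$ and $\nu_1=\epsilon\nu/2$. Fix a unit vector $\zeta=(\zeta_x,\zeta_u)$.

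- Suppose $|\zeta_u|\ge\epsilon$. On $\{b_s=1\}$, $\zeta^\top z_s$ is an $\mathcal F_s$-measurable term plus $\zeta_u^\top v_s/2$. Hence $\mathbb P(|\zeta^\top z_s|\ge\nu_1\mid\mathcal F_s)\ge pb_s$.
- Suppose $|\zeta_u|<\epsilon$. Then $|\zeta_x|\ge1/2$, so $\mathbb P(|\zeta_x^\top x_{s+1}|\ge\nu/2\mid\mathcal F_s)\ge p$. Since $|\zeta_u^\top u_{s+1}|\le\nu/4$, this event implies $|\zeta^\top z_{s+1}|\ge\nu/4\ge\nu_1$.

Apply Lemma 2 with $I_s=b_s$ in the first case, and with $I_s=1$ for $s<t-1$ in the second. In both cases, with probability at least $1-e^{-r}$,
$$\#\{s<t:|\zeta^\top z_s|\ge\nu_1\}\ge\tfrac p2(n_t-1)-r.$$

The unit sphere has a net of radius $\nu_1/(2M_t)$ with at most $(1+4M_t/\nu_1)^{n+m}\le e^{CL_t}$ points. Take $r=C'L_t$ with $C'$ large. The last display then holds for all $t$ and all points of the corresponding net, with probability at least $1-\delta/3$.

On the event of Step 1, replacing a unit vector by its nearest net point changes each $\zeta^\top z_s$, $s<t$, by at most $\nu_1/2$. Hence
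$$\lambda_t\ge\tfrac{\nu_1^2}4\big(\tfrac p2(n_t-1)-C'L_t\big),$$
which is (15). Let $\mathcal E$ be the intersection of the events of Steps 1–3.

**Step 4: proof of (16).** If $b_s=0$ for some $s\in[t/2,t)$, then $\lambda_t\ge\lambda_s\ge(t/2)^\alpha$ by (4). Otherwise $n_t\ge\lfloor t/2\rfloor$, and (15) with (13) gives $\lambda_t\ge ct$ for $t\ge CL_0$. ∎

### B. Stability Bound

We first find a seminorm that $A$ preserves. We then show that, at large states, MPC nearly chooses the input of steepest descent for this seminorm. This gives a drift inequality, which we combine with Proposition 2.

Write $\mathbb R^n=E_c\oplus E_s$ for the spectral subspaces of $A$ belonging to eigenvalues on and inside the unit circle. Let $\Pi$ be the projector onto $E_c$ along $E_s$.

Since $A$ is power-bounded, its distinct eigenvalues $\omega_j$ of modulus one are semisimple. With their spectral projectors $\Pi_j$,
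$$A^k=\sum_j\omega_j^k\Pi_j+A^k(I-\Pi),$$
and the last term decays exponentially. Define
$$P_N=\sum_{k=0}^{N-1}(A^k)^\top QA^k,\qquad S=\sum_j\Pi_j^{\mathsf H}Q\Pi_j,$$
where $\mathsf H$ denotes conjugate transpose. The sums $\sum_{k<N}(\bar\omega_i\omega_j)^k$ are bounded in $N$ for $i\ne j$. Hence $S=\lim_N P_N/N$ is real, and
$$\Gamma:=\sup_N\|P_N-NS\|<\infty,\qquad S\succeq0,\qquad \ker S=E_s,\qquad A^\top SA=S. \tag{17}$$

Under Assumption 3(a), $P_N\preceq NQ$, so $Q-S\succeq0$. Every eigenvector $g$ for some $\omega_j$ satisfies $g^{\mathsf H}(Q-S)g=0$, and therefore $(Q-S)g=0$. Thus, in case (a),
$$Qx=Sx\qquad\text{for all }x\in E_c. \tag{18}$$

If $E_c=\{0\}$, set $N_0=1$. Until Proposition 3 we assume $E_c\ne\{0\}$. The set $\mathcal S=\{y\in E_c:|y|_S=1\}$ is compact, and $A\mathcal S=\mathcal S$. Define
$$h(y)=\|B^\top Sy\|_1,\qquad\gamma=\min_{y\in\mathcal S}\frac1n\sum_{j=0}^{n-1}h(A^jy),\qquad\tau=\max_{y\in\mathcal S}|y|. \tag{19}$$

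**Lemma 3.** Under Assumption 2, $\gamma>0$.

*Proof.* Otherwise the subspace $\{x\in E_c:B^\top SA^jx=0,\ 0\le j<n\}$ is nonzero. It is $A$-invariant by the Cayley–Hamilton theorem, so its complexification contains an eigenvector $g$ with $Ag=\omega g$ and $|\omega|=1$. Then $Sg\ne0$ and $B^\top Sg=0$, while (17) gives $A^\top Sg=\bar\omega Sg$. This contradicts the Hautus test for stabilizability. ∎

The horizon in Assumption 3(b) is
$$N_0=\max\big\{1,\ \lceil16\sqrt m\,\|B\|\,\Gamma\tau/\gamma\rceil\big\}. \tag{20}$$
For $|x|_S>0$, let $y(x)=A\Pi x/|x|_S\in\mathcal S$. For $|x|_S=0$, let $y(x)$ be a fixed point of $\mathcal S$.

**Lemma 4** (MPC input at large states). Under Assumptions 2 and 3, there is $\epsilon_0>0$ such that
$$y(x)^\top SB\,\pi(x,\hat\theta)\le u_{\max}\big(-h(y(x))+\gamma/4\big) \tag{21}$$
whenever $\|\hat\theta-\theta^*\|\le\epsilon_0$, $|x|_S\ge1/\epsilon_0$ and $|(I-\Pi)x|\le\epsilon_0|x|_S$.

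*Proof.* Suppose not. Then (21) fails along a sequence of pairs $(x,\hat\theta)$ with
$$\hat\theta\to\theta^*,\qquad|x|_S\to\infty,\qquad(I-\Pi)x/|x|_S\to0.$$
We omit the sequence index. After passing to a subsequence, $y(x)\to y\in\mathcal S$ and $\pi(x,\hat\theta)\to\bar u\in\mathbb U$.

The vectors $x/|x|_S$ and the predicted inputs are bounded. The optimal predicted states therefore satisfy
$$\hat x_{k+1}/|x|_S\to A^ky,\qquad0\le k<N.$$
Optimality of $\hat u_0=\pi(x,\hat\theta)$ in (3) gives
$$(2R\hat u_0+\hat B^\top\hat p)^\top(u-\hat u_0)\ge0\quad\forall u\in\mathbb U,\qquad \hat p=\sum_{k=0}^{N-1}(\hat A^k)^\top\nabla\ell(\hat x_{k+1}). \tag{22}$$
We claim that there are scalars $\rho\to\infty$ with $\hat p/\rho\to Sy+g$, where $\|B^\top g\|_1\le\gamma/16$.

*Case (a).* Take $\rho=\sum_k\phi'(|\hat x_{k+1}|_Q)$, which tends to infinity. Then $\hat p/\rho$ is a convex combination of the $N$ vectors
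$$(\hat A^k)^\top Q\hat x_{k+1}/|\hat x_{k+1}|_Q.$$
By (17) and (18), $|A^ky|_Q=1$, and each of these vectors tends to $(A^k)^\top SA^ky=Sy$. The claim holds with $g=0$, whatever the weights of the combination.

*Case (b).* Take $\rho=2N|x|_S$. Then $\hat p/\rho\to P_Ny/N=Sy+g$ with $|g|\le\Gamma\tau/N$. The claim follows from (20).

Divide (22) by $\rho$ and pass to the limit. This shows that $\bar u$ minimizes $(Sy+g)^\top Bu$ over $\mathbb U$. Hence
$$\begin{aligned}y^\top SB\bar u&=-u_{\max}\|B^\top(Sy+g)\|_1-g^\top B\bar u\\&\le u_{\max}\big(-h(y)+2\|B^\top g\|_1\big)\le u_{\max}\big(-h(y)+\gamma/8\big).\end{aligned}$$
Failure of (21) along the sequence gives $y^\top SB\bar u\ge u_{\max}(-h(y)+\gamma/4)$. This is a contradiction because $\gamma>0$. ∎

**Remark 5.** The switching in [1] serves to make the control law Lipschitz in $\hat\theta$ uniformly in $x$. Lemma 4 avoids this requirement. A small model error may change the input substantially, but the input remains nearly a steepest-descent choice.

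The descent rate $h(y)$ can vanish in some directions, and only its average along an orbit of $A$ is bounded below. We handle this with a bounded correction to the Lyapunov function, a device familiar from strictification [23].

**Proposition 3** (Drift inequality). Under Assumptions 1–3, there are Borel functions $W(x)$ and $X(x,b,v,w)$, and positive constants $\epsilon_0,r_0,K,c_0,\beta$, with the following properties. First, $c|x|\le W(x)\le C(1+|x|)$. Second, for any $x,\hat\theta,w$, any $b\in\{0,1\}$ and any $v\in\mathbb U$, let
$$u=(1-b/2)\pi(x,\hat\theta)+bv/2,\qquad x^+=Ax+Bu+w.$$
Then
$$W(x^+)-W(x)\le X(x,b,v,w)-c_0+K\,\mathbf 1\{|x|\le r_0\text{ or }\|\hat\theta-\theta^*\|>\epsilon_0\}. \tag{23}$$
Third, for all $x$ and $b$,
$$\mathbb Ee^{\beta X(x,b,v_0,w_0)}\le e^{-\beta c_0}. \tag{24}$$

*Proof.* Assume first that $E_c\ne\{0\}$. Take $\epsilon_0$ from Lemma 4 and put $\bar\gamma=u_{\max}\gamma$.

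**Step 1: construction.** Define
$$\chi(y)=\frac{u_{\max}}{2n}\sum_{j=0}^{n-1}(n-1-j)h(A^jy),\qquad\bar\chi=\max_{\mathcal S}\chi.$$
The function $\chi$ is nonnegative and Lipschitz. For $y\in\mathcal S$,
$$\chi(y)-\chi(Ay)=\frac{u_{\max}}2\Big(h(y)-\frac1n\sum_{j=0}^{n-1}h(A^jy)\Big)\le\frac{u_{\max}}2h(y)-\frac{\bar\gamma}2. \tag{25}$$
The seminorm $|x|_*=\sum_{k\ge0}|A^k(I-\Pi)x|$ has kernel $E_c$ and satisfies $|Ax|_*=|x|_*-|(I-\Pi)x|$.

Write
$$y=y(x),\quad d=Bu+w,\quad q=1+|w|^2,\quad\xi=y^\top S(w+bBv/2).$$
Then $|d|+|\xi|\le C\sqrt q$. Let $\eta=\bar\gamma/(8(1+\mathbb E|w_0|^2))$, and choose $\mu>0$ so that $\mu|d|_*\le\eta q/2$ always holds. Set
$$W(x)=|x|_S+\bar\chi-\chi(y(x))+\mu|x|_*,\qquad D=-\bar\gamma/4+\xi+\eta q.$$
Since $|\cdot|_S+\mu|\cdot|_*$ is a norm, $W$ has the stated bounds.

**Step 2: a bound valid everywhere.** By the triangle inequality,
$$W(x^+)-W(x)\le|d|_S+\bar\chi+\eta q/2-\mu|(I-\Pi)x|.$$
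Also $|d|_S+|\xi|\le C\sqrt q\le\eta q/2+C'$. Hence, for a constant $K$,
$$W(x^+)-W(x)\le D+K-\mu|(I-\Pi)x|. \tag{26}$$

**Step 3: large states and accurate models.** We show that $W(x^+)-W(x)\le D$ when $|x|>r_0$ and $\|\hat\theta-\theta^*\|\le\epsilon_0$. By (26), we may assume $|(I-\Pi)x|<K/\mu$. Then $|x|_S\ge(r_0-K/\mu)/\tau$, so Lemma 4 applies if $r_0$ is large.

From $|x^+|_S^2=|x|_S^2+2|x|_S\,y^\top Sd+|d|_S^2$ we get
$$|x^+|_S-|x|_S\le y^\top Sd+\frac{|d|_S^2}{2|x|_S}\le-\frac{u_{\max}}2h(y)+\frac{\bar\gamma}4+\xi+\frac{Cq}{|x|_S}.$$
The second inequality uses (21), $h\ge0$ and $1-b/2\in[1/2,1]$.

For nonzero vectors $a,a'$ in a normed space, the distance between their normalizations is at most $2\|a-a'\|/\|a'\|$. Apply this in $(E_c,|\cdot|_S)$ with $a=A\Pi x^+$ and $a'=A^2\Pi x$ to get
$$|y(x^+)-Ay|_S\le2|d|_S/|x|_S.$$
This also holds when $|x^+|_S=0$, since the right side is then $2$. By (25),
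$$\chi(y)-\chi(y(x^+))\le\frac{u_{\max}}2h(y)-\frac{\bar\gamma}2+\frac{Cq}{|x|_S}.$$
Adding these estimates and $\mu|x^+|_*-\mu|x|_*\le\eta q/2$ gives
$$W(x^+)-W(x)\le-\frac{\bar\gamma}4+\xi+\Big(\frac\eta2+\frac C{|x|_S}\Big)q.$$
The right side is at most $D$ once $r_0$ is large enough. Thus (23) holds with $c_0=\bar\gamma/24$ and $X=D+c_0$.

**Step 4: exponential moment.** With $(v,w)=(v_0,w_0)$ we have $\mathbb E\xi=0$, so $\mathbb EX=-2c_0$. Moreover, $|X|\le Cq$, and $q$ has a finite exponential moment by Assumption 1. The inequality $e^a\le1+a+a^2e^{|a|}$ gives
$$\mathbb Ee^{\beta X}\le1-2c_0\beta+C\beta^2$$
for all small $\beta>0$, uniformly in $x$ and $b$. This yields (24).

If $E_c=\{0\}$, take $W=\mu|\cdot|_*$, $\xi=0$ and $\bar\gamma=\epsilon_0=1$. Steps 2 and 4 are unchanged, and (26) gives (23) with $r_0=K/\mu$. ∎

We turn the drift inequality into a tail bound by a last-exit argument in the style of Hajek [22]. Put
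$$X_s=X(x_s,b_s,v_s,w_s),\qquad Z_t=\max_{0\le a\le t}\sum_{s=a}^{t-1}X_s.$$
By (24) and successive conditioning, $\mathbb Ee^{\beta Z_t}\le\sum_{k\ge0}e^{-\beta c_0k}$. Hence, for each $t$,
$$\mathbb P(Z_t\le C\Lambda)\ge1-\delta. \tag{27}$$
Call a time $s$ *bad* if $\|\tilde\theta_s\|>\epsilon_0$. Summing (23) shows that, on every path and for all $0\le a\le t$,
$$W(x_t)\le W(x_a)-c_0(t-a)+Z_t+K\,\#\{s\in[a,t):|x_s|\le r_0\text{ or }s\text{ is bad}\}. \tag{28}$$

*Proof of Theorem 1.* (i) Fix $t$ and work on $\mathcal E\cap\{Z_t\le C\Lambda\}$, which has probability at least $1-2\delta$.

Bounds (14) and (16) give (10). By (13), all bad times are therefore smaller than $T_1:=CL_0^{1/\alpha}$. For $s<T_1$ we have $L_s\le CL_0$. By (14), there is then a constant $C_1\ge r_0$ such that
$$\lambda_s\le r:=C_1L_0\qquad\text{at every bad time }s.$$

Let $\mathcal B$ be the set of bad times with $|x_s|>r$. By (4), each of them is a probing time. If $\mathcal B$ is nonempty and $s$ is its largest element, (15) gives
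$$\#\mathcal B\le n_s+1\le C(r+L_s)+1\le CL_0.$$

*Case 1: $\ln(1+|x_0|)\le\Lambda$.* Here $L_0\le2\Lambda$. If $|x_a|\le r$ for some $a\le t$, use the last such $a$ in (28). The count there is at most $1+\#\mathcal B$, so $W(x_t)\le C\Lambda$. Otherwise use $a=0$. The count is at most $\#\mathcal B$, so
$$W(x_t)\le C|x_0|-c_0t+C\Lambda.$$

*Case 2: $\ln(1+|x_0|)>\Lambda$.* Here $T_1\le C\ln^{1/\alpha}(1+|x_0|)\le C|x_0|$. If $|x_a|\le r_0$ for some $a\in[T_1,t]$, use the last such $a$. The count is at most one, so $W(x_t)\le C\Lambda$. Otherwise use $a=0$. Only times smaller than $T_1$ are counted, so again
$$W(x_t)\le C|x_0|-c_0t+C\Lambda.$$

Since $W(x)\ge c|x|$, (7) follows in both cases.

(ii) Apply (7) at time $t$ with $\delta/((t+1)(t+2))$ in place of $\delta$. A union bound gives (8). Intersect this event with $\mathcal E$, on which (10) holds. If $n_t>0$, let $s<t$ be the last probing time. By (15) and (4),
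$$n_t=n_s+1\le C(|x_s|+s^\alpha+L_s)+1.$$
Inserting (8) gives (9). ∎

### C. Termination of Probing

*Proof of Theorem 2.* **Step 1: informative regions.** The vectors $(x,\pi^*(x))$, $x\in\mathbb R^n$, span $\mathbb R^{n+m}$. Indeed, suppose $\zeta_x^\top x+\zeta_u^\top\pi^*(x)=0$ for all $x$. The input constraint makes $\pi^*$ bounded, so $\zeta_x=0$. The spanning hypothesis then gives $\zeta_u=0$.

Choose $\bar x^1,\dots,\bar x^{n+m}$ for which these vectors form a basis. Let $O_i$ be the open ball of radius $\epsilon_1$ about $\bar x^i$. By continuity of $\pi$, we can choose $\epsilon_1\in(0,\epsilon_0]$ and $c_1>0$ so that the balls are disjoint and
$$\sum_{i=1}^{n+m}z^i(z^i)^\top\succeq c_1I \tag{29}$$
whenever $z^i=(x^i,\pi(x^i,\theta^i))$ with $x^i\in O_i$ and $\|\theta^i-\theta^*\|\le\epsilon_1$.

If $|x_s|\le r_0$, then $Ax_s+Bu_s$ lies in a fixed compact set. Cover that set by finitely many balls of radius $\epsilon_1/2$. Every open ball has positive probability under the noise law, so there is $p>0$ with
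$$\mathbb P(x_{s+1}\in O_i\mid\mathcal F_s)\ge p\,\mathbf 1\{|x_s|\le r_0\}\qquad\text{for all }i,s.$$

**Step 2: counting visits.** Let $k_t=\#\{s<t:|x_s|\le r_0\}$. By Lemma 2, (27) and union bounds, with probability at least $1-2\delta$ we have, for all $t$ and $i$,
$$Z_t\le CL_t,\qquad\#\{s<t:x_{s+1}\in O_i\}\ge\tfrac p2k_t-CL_t.$$
Work on the intersection of this event with $\mathcal E$ and the event of Theorem 1(ii).

By (10) and (13), $\|\tilde\theta_s\|\le\epsilon_1$ for all $s\ge T_2:=CL_0^{1/\alpha}$. In particular, no such time is bad. Taking $a=0$ in (28) and using $W\ge0$ gives
$$Kk_t\ge c_0t-W(x_0)-Z_t-K(T_2+1).$$

From the visits to $O_i$, discard time $t$, the times before $T_2$, and the probing times. By (9), at least
$$ct-C(|x_0|+t^\alpha+L_t+T_2)$$
visits remain. Since $T_2\le C(|x_0|+\Lambda^{1/\alpha})$, this number is at least $ct/2$ for $t\ge C_2(|x_0|+\Lambda^{1/\alpha})$, provided $C_2$ is large.

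**Step 3: conclusion.** At each remaining time $s$, we have $z_s=(x_s,\pi(x_s,\hat\theta_s))$ and $\|\tilde\theta_s\|\le\epsilon_1$. Group these times into disjoint tuples with one visit to each ball. By (29), $\lambda_t\ge c_2t$ for a constant $c_2>0$. The error bound in (11) now follows from (14).

After enlarging $C_2$, (8) gives $|x_t|+t^\alpha\le c_2t\le\lambda_t$ over the stated range of $t$. Hence $b_t=0$ there. Since $\delta$ is arbitrary, probing stops almost surely. ∎

## V. EXAMPLES

Both examples are analytical.

**Example 1.** The plant simulated in [1] has $A$ equal to a planar rotation through $\pi/4$, an invertible $B$, and Gaussian noise. The simulation uses $N=5$, which by Remark 3 lies outside [1, Theorem 1]. With the same cost, Theorems 1 and 2 apply to Algorithm 1 for every $N\ge1$ and $u_{\max}>0$. With $\ell(x)=|x|^2$, Corollary 1 applies as well.

**Example 2** (A horizon condition is needed when $\|A\|>1$). Fix $N\ge1$, $R>0$, $u_{\max}>0$ and $\epsilon>0$. Let $\ell(x)=|x|^2$ and
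$$A=\begin{bmatrix}1&0\\\epsilon&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\-k\end{bmatrix},\qquad\epsilon k>N(1+\epsilon^2).$$
The pair is reachable and $A^2=A$, so Assumption 2 holds. The norm $\|A\|=\sqrt{1+\epsilon^2}$ can be arbitrarily close to one.

Let $x^{(1)}$ denote the first coordinate of $x$. With the exact model, the derivative of the cost in (3) with respect to $\hat u_0$ is
$$2x^{(1)}\big[1-\epsilon k+(N-1)(1+\epsilon^2)\big]+O(1),$$
uniformly in $x$ and in the feasible inputs. The bracket is negative. Hence there is $r_1$ such that $\pi^*(x)=u_{\max}$ whenever $x^{(1)}\ge r_1$.

In that region, $x^{(1)}_{t+1}=x^{(1)}_t+u_{\max}+w_t^{(1)}$. By the strong law of large numbers, the partial sums of $u_{\max}+w_t^{(1)}$ are almost surely bounded below. So, with probability tending to one as $x_0^{(1)}\to\infty$, the state never leaves the region and $x_t^{(1)}/t\to u_{\max}$.

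Thus, for every horizon, true-model MPC diverges on some reachable power-bounded plant with $\|A\|$ arbitrarily close to one.

## VI. CONCLUSION

For unknown stabilizable plants with $\|A\|\le1$, nondegenerate sub-Gaussian noise and a radial state cost, certainty-equivalence MPC with triggered probing is globally stable for every horizon and input bound. Power-bounded plants are covered with quadratic costs and long horizons. When the noise has full support and the MPC law uses every input direction, the constrained loop eventually provides all the excitation that the estimator needs.

Our constants come partly from compactness arguments and may depend on the horizon. Quantifying them, and treating state constraints, is left open.

## APPENDIX

### Proof of Lemma 1

In (3) with $\hat\theta=\theta^*$, minimize first over $\hat u_1,\dots,\hat u_{N-1}$. This shows that $\pi^*(x)$ is the unique minimizer over $\mathbb U$ of
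$$u^\top Ru+F(Ax+Bu),$$
where $F$ is continuous and $F\ge\ell$. In particular, $F$ grows superlinearly.

Fix $u\in\mathbb U$. Since $B^\top$ is surjective, there is $g$ with $B^\top g=-2Ru$. Let $\bar x$ minimize $F(x')-g^\top x'$ over $x'\in\mathbb R^n$, and set $x=A^{-1}(\bar x-Bu)$. For every $u'$,
$$F(Ax+Bu')\ge F(\bar x)-2u^\top R(u'-u),\qquad u'^\top Ru'\ge u^\top Ru+2u^\top R(u'-u).$$
Adding the two inequalities shows that $\pi^*(x)=u$. ∎

### Proof of Corollary 1

**Step 1: the true-model loop.** Let $P$ be its transition kernel and let $H=e^{\beta W}$. Proposition 3 with $\hat\theta=\theta^*$ and $b=0$ gives
$$PH\le e^{-2\beta c_0}H+C.$$
Every sublevel set of $H$ is bounded. On such a set, the Gaussian kernels $P(x,\cdot)$ dominate a common nonzero measure.

By Harris' theorem [24, Theorem 1.2], these two properties imply that $P$ has a unique invariant distribution $\mu^*$, and that for some $\rho\in(0,1)$,
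$$|P^kf(x)-\mu^*(f)|\le C\rho^k(1+H(x))\le C\rho^ke^{C|x|} \tag{30}$$
for all measurable $f:\mathbb R^n\to[0,1]$.

**Step 2: the input error.** The objective in (3) is quadratic in the inputs, with Hessian at least $2\lambda_{\min}(R)I$. Its gradient is linear in the inputs and in $x$, with coefficients polynomial in $\hat\theta$. Adding the optimality conditions for $\hat\theta$ and $\theta^*$ gives
$$|\pi(x,\hat\theta)-\pi^*(x)|\le C(1+|x|)\|\hat\theta-\theta^*\|$$
when $\|\hat\theta-\theta^*\|\le1$. For larger errors, the same bound holds because $\mathbb U$ is bounded.

Apply Theorems 1(ii) and 2 with $\delta=1/t$, where $t\ge C(1+|x_0|)$ and $C$ is large. With probability at least $1-2/t$, every $s\in[t/2,t]$ satisfies
$$b_s=0,\qquad|x_s|\le C_3\ln t,\qquad\|\tilde\theta_s\|\le C\sqrt{\ln t/t}.$$
Since the inputs are bounded on the remaining event,
$$\mathbb E|u_s-\pi^*(x_s)|\le C(\ln t)^{3/2}/\sqrt t,\qquad s\in[t/2,t]. \tag{31}$$

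**Step 3: comparison.** Fix a measurable $f:\mathbb R^n\to[0,1]$. Choose $k=\lceil C_4\ln t\rceil$ so that the right side of (30) is at most $1/t$ for $|x|\le C_3\ln t$. For $t$ large, $k\le t/2$, and hence
$$|\mathbb EP^kf(x_{t-k})-\mu^*(f)|\le3/t.$$

Let $f_s=P^{t-s}f$. Given $\mathcal F_s$ and $v_s$, the state $x_{s+1}$ is Gaussian with mean $Ax_s+Bu_s$ and covariance $\Sigma_W$. The total variation distance between this law and $P(x_s,\cdot)$ is at most $C|u_s-\pi^*(x_s)|$. Thus
$$|\mathbb Ef_{s+1}(x_{s+1})-\mathbb Ef_s(x_s)|\le C\,\mathbb E|u_s-\pi^*(x_s)|.$$
Sum over $s=t-k,\dots,t-1$, use (31), and take the supremum over $f$. This proves (12). ∎

### Proof of Proposition 1

Let $\bar b=\max_{u\in\mathbb U}|Bu|_S$ and fix $1\le k\le t$. Choose $y\in\mathcal S$, as a measurable function of $x_{t-k}$, with $y^\top SA^kx_{t-k}=|x_{t-k}|_S$. Unrolling (1) gives
$$|x_t|_S\ge y^\top Sx_t\ge|x_{t-k}|_S-\bar bk+G,\qquad G=\sum_{j=0}^{k-1}y^\top SA^jw_{t-1-j}.$$

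By causality, the noises in $G$ are independent of $x_{t-k}$. For each $j$, write $y=A^jy'$ with $y'\in\mathcal S$. Then $(A^j)^\top Sy=Sy'$, and $|Sy'|\ge1/\tau$ because $y'^\top Sy'=1$. Given $x_{t-k}$, the variable $G$ is therefore centered Gaussian with variance at least $k\lambda_{\min}(\Sigma_W)/\tau^2$.

The Gaussian lower tail estimate now gives
$$\mathbb P(|x_t|_S\ge k)\ge\mathbb P\big(G\ge(1+\bar b)k\big)\ge e^{-Ck}.$$
Taking $k=t$ and using $\mathbb P(G\ge0)=1/2$ gives
$$\mathbb P(|x_t|_S\ge|x_0|_S-\bar bt)\ge1/2,$$
which also holds trivially at $t=0$. Both claims follow, since $|x|\ge c|x|_S$ for all $x$ and $|x_0|_S\ge|x_0|/\tau$ for $x_0\in E_c$. ∎
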